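# A Short Proof of the Frank-Wolfe Guarantee for Symmetric-NMF under Simplicial Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Gordon analyzed the Frank-Wolfe (FW) algorithm for symmetric nonnegative matrix factorization over a product of simplices. Their main result is an $O(1/\varepsilon^2)$ rate to approximate KKT points, together with a tight $\Theta(n^2)$ bound on the curvature constant. We give a short, self-contained proof. Their seven supporting lemmas are replaced by one scalar second derivative and the fact that two probability vectors have inner product in $[0,1]$. The same formula gives both sides of the curvature bound, and it sharpens both: the curvature constant is within $2n\|P\|_2$ of $4n^2$, where $P$ is the input matrix. We also record the boundary cases in which the original statements need correction.

## 1 INTRODUCTION

Symmetric nonnegative matrix factorization (SymNMF) approximates a matrix of pairwise affinities by a product $WW^T$ with $W\ge 0$. When the rows of $W$ are probability vectors, it becomes a model for soft clustering of $n$ instances into $k\ge2$ clusters. Following Zhao and Gordon (2018), we call the resulting problem simplicial SymNMF (SSymNMF):

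$$
\begin{aligned}
&\underset{W}{\text{minimize}} && f(W)=\tfrac14\|P-WW^T\|_F^2\\
&\text{subject to} && W\in\mathcal D=\{W\in\mathbb R_+^{n\times k}\mid W\mathbf 1_k=\mathbf 1_n\}.
\end{aligned}\tag{1}
$$

Here $P$ is entrywise nonnegative. It is usually also assumed to be positive semidefinite, which we will not need.

The main result of Zhao and Gordon (2018, Thms. 2 and 3) is a guarantee for the FW algorithm (Frank and Wolfe, 1956) on (1). It has two parts. First, with $c=\|P\|_2$, the curvature constant $\bar C_f$ (defined in Sec. 2) satisfies

$$2n(n/k^2-c)\le \bar C_f\le 2n(3n+c).\tag{2}$$

Second, if the algorithm uses a step parameter $C\ge\bar C_f$ and starts with suboptimality $h_0$, then its smallest FW gap up to iteration $T$ satisfies

$$\tilde g_T\le\frac{\max\{2h_0C,\sqrt{2h_0C}\}}{\sqrt{T+1}},\qquad T\ge0.\tag{3}$$

They state (3) with $C=\bar C_f$.

The rate adapts a theorem of Lacoste-Julien (2016), and short proofs of such rates are now standard (Beck, 2017, Ch. 13; Braun et al., 2022). The work specific to SSymNMF lies in (2), for which the original argument is the only one we know. It builds the $nk\times nk$ Hessian from Kronecker products and a commutation matrix, estimates its spectrum using the Perron-Frobenius theorem and Weyl's inequalities, and multiplies by the squared diameter of $\mathcal D$. Later authors bound the Hessian of SymNMF through directional derivatives (Dragomir et al., 2021), or give Lipschitz bounds for the gradient in (1) (Huong et al., 2025). Estimates of this kind control $\bar C_f$ only from above.

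**Contributions.** We prove (2) by differentiating the objective entry by entry along a feasible segment. The proof needs no Hessian matrix, eigenvalue estimate for it, Lipschitz constant or diameter. It gives

$$2n(2n-c)\le\bar C_f\le2n(2n+c),$$

which removes the dependence on $k$ and identifies the leading constant when $c=o(n)$. It also avoids an invalid step in the original lower bound (Sec. 4). Combined with the standard descent argument, which we include and do not claim as new, it yields (3) for every instance of (1) and every $T\ge0$.

## 2 PRELIMINARY

### 2.1 SymNMF UNDER SIMPLICIAL CONSTRAINT

Write $\mathbf w_i$ for the $i$th row of $W\in\mathcal D$. It lies in the probability simplex $\Delta^{k-1}$, and

$$f(W)=\frac14\sum_{i,j=1}^n(\mathbf w_i^T\mathbf w_j-P_{ij})^2 .$$

The inner product of two probability vectors is the probability that independent samples from them agree. Hence

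$$0\le \mathbf u^T\mathbf v\le1\qquad\text{for all }\mathbf u,\mathbf v\in\Delta^{k-1}.\tag{4}$$

Our estimates depend on $P$ only through the sum of its entries,

$$\sigma:=\mathbf 1_n^TP\mathbf 1_n\le nc.$$

### 2.2 Frank-Wolfe ALGORITHM

Let $f$ be any continuously differentiable function on a compact convex set $\mathcal D$. The *FW gap* at $\mathbf x\in\mathcal D$ is

$$g(\mathbf x):=\max_{\mathbf s\in\mathcal D}\langle\nabla f(\mathbf x),\mathbf x-\mathbf s\rangle\ge0 .$$

Fix $C>0$ and $\mathbf x^{(0)}\in\mathcal D$. At iteration $t$, the algorithm computes $g_t:=g(\mathbf x^{(t)})$ and a maximizer $\mathbf s^{(t)}$, and sets

$$\gamma_t:=\min\{g_t/C,1\},\qquad \mathbf x^{(t+1)}:=\mathbf x^{(t)}+\gamma_t(\mathbf s^{(t)}-\mathbf x^{(t)}).$$

It returns the first iterate with $g_t\le\varepsilon$. For the analysis we let the recursion continue, and write

$$\tilde g_T:=\min_{0\le t\le T}g_t,\qquad h_0:=f(\mathbf x^{(0)})-\min_{\mathcal D}f.$$

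For $\mathbf x,\mathbf s\in\mathcal D$, put

$$\varphi(\gamma):=f(\mathbf x+\gamma(\mathbf s-\mathbf x)),\qquad R(\gamma):=\frac2{\gamma^2}\bigl(\varphi(\gamma)-\varphi(0)-\gamma\varphi'(0)\bigr).$$

The *curvature constant* of Zhao and Gordon is

$$\bar C_f:=\sup_{\mathbf x,\mathbf s\in\mathcal D,\ \gamma\in(0,1]}|R(\gamma)|.\tag{5}$$

Without the absolute value, this is the usual constant (Jaggi, 2013).

## 3 Frank-Wolfe FOR SymNMF UNDER SIMPLICIAL CONSTRAINT

### 3.1 THE GAP AS A KKT RESIDUAL

We first recall why a point with gap at most $\varepsilon$ is called an $\varepsilon$-approximate KKT point. For a single simplex, the computation appears in Clarkson (2010) and Bomze et al. (2021, Sec. 5.1).

In (1), let $G=\nabla f(W)$. Take the multipliers $\lambda_i=\min_jG_{ij}$ for the row sums and $M_{ij}=G_{ij}-\lambda_i\ge0$ for the sign constraints. They satisfy stationarity and dual feasibility. Minimizing $\langle G,S\rangle$ over $S\in\mathcal D$ row by row gives

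$$g(W)=\langle G,W\rangle-\sum_i\lambda_i=\sum_{i,j}M_{ij}W_{ij}.$$

The gap is therefore the total violation of complementary slackness. Conversely, at a KKT point each row of $W$ is supported on the minimizers of the corresponding row of $G$, so the gap vanishes. The computation also shows that, given $G$, an FW update takes $O(nk)$ time.

### 3.2 CONVERGENCE ANALYSIS

**Bound on the gap.** The following is the standard rate (Lacoste-Julien, 2016; Beck, 2017; Braun et al., 2022).

**Theorem 1.** *Let $f$ be continuously differentiable on a compact convex set, and let $C\ge\bar C_f$ be positive. Then for all $T\ge0$,*

$$\tilde g_T\le\max\left\{\frac{2h_0}{T+1},\sqrt{\frac{2h_0C}{T+1}}\right\}.$$

*Proof.* By (5) and the inequality $\gamma_tC\le g_t$,

$$f(\mathbf x^{(t)})-f(\mathbf x^{(t+1)})\ge\gamma_tg_t-\tfrac12\gamma_t^2C\ge\tfrac12\gamma_tg_t .\tag{6}$$

The left sides for $t=0,\dots,T$ sum to at most $h_0$, and $\gamma_tg_t=\min\{g_t,g_t^2/C\}$. Hence

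$$\min\{\tilde g_T,\ \tilde g_T^2/C\}\le\frac{2h_0}{T+1},\tag{7}$$

which is the claim. ∎

**Bound on the curvature constant.** Curvature is commonly bounded through second derivatives along feasible segments (Clarkson, 2010). Our observation is that (4) controls every entry of $WW^T$ along such a segment, together with both of its derivatives. Moreover, a single segment attains all these bounds at once: the one that moves every instance from the first cluster to the second.

**Theorem 2.** *For problem (1) with $k\ge2$,*

$$4n^2-2\sigma\le\bar C_f\le4n^2+2\sigma\qquad\text{and}\qquad\bar C_f\ge n^2 .$$

*Proof.* Fix $W,S\in\mathcal D$ with rows $\mathbf w_i,\mathbf s_i$. For $\gamma\in[0,1]$, put

$$\mathbf d_i=\mathbf s_i-\mathbf w_i,\qquad \mathbf y_i=\mathbf w_i+\gamma\mathbf d_i\in\Delta^{k-1},\qquad q_{ij}(\gamma)=\mathbf y_i^T\mathbf y_j .$$

Then $\varphi=\frac14\sum_{i,j}(q_{ij}-P_{ij})^2$, so

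$$\varphi''=\frac12\sum_{i,j}\Bigl[(q_{ij}')^2+(q_{ij}-P_{ij})\,q_{ij}''\Bigr].\tag{8}$$

By Taylor's theorem, $R(\gamma)=\varphi''(\xi)$ for some $\xi\in(0,\gamma)$.

For the upper bound, (4) gives $|\mathbf d_i^T\mathbf v|\le1$ for every $\mathbf v\in\Delta^{k-1}$. Therefore

$$0\le q_{ij}\le1,\qquad|q_{ij}'|=|\mathbf d_i^T\mathbf y_j+\mathbf d_j^T\mathbf y_i|\le2,\qquad|q_{ij}''|=2|\mathbf d_i^T\mathbf s_j-\mathbf d_i^T\mathbf w_j|\le4 .$$

Each bracket in (8) has absolute value at most $8+4P_{ij}$, so $\bar C_f\le4n^2+2\sigma$.

For the lower bounds, take $\mathbf w_i=\mathbf e_1$ and $\mathbf s_i=\mathbf e_2$ for all $i$. Then $q_{ij}=(1-\gamma)^2+\gamma^2$, so $(q_{ij},q_{ij}',q_{ij}'')=(1,-2,4)$ at $\gamma=0$. By (8),

$$\bar C_f\ge\lim_{\gamma\to0}R(\gamma)=\varphi''(0)=4n^2-2\sigma .$$

On the same segment, $\varphi(1)=\varphi(0)$ and $\varphi'(0)=\sigma-n^2$. Thus $\bar C_f\ge-R(1)=2\sigma-2n^2$. Averaging the two lower bounds gives $\bar C_f\ge n^2$. ∎

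**Remark.** If the entries of $P$ lie in $[0,1]$, as they do for a Gaussian kernel, then $|q_{ij}-P_{ij}|\le1$ in (8) and $\sigma\le n^2$. Hence $2n^2\le\bar C_f\le4n^2$. The choice $C=4n^2$ is then valid for all such data and is within a factor of two of $\bar C_f$.

The main result now follows.

**Corollary 1.** *For problem (1) with $k\ge2$:*

1. *The bounds (2) hold, and $\bar C_f=\Theta(n^2)$ uniformly in $k$ whenever $c=O(n)$.*
2. *The rate (3) holds for every $C\ge\bar C_f$ and every $T\ge0$.*
3. *For $C\ge\bar C_f$ and $0<\varepsilon\le1$, the algorithm returns an $\varepsilon$-approximate KKT point after at most $2h_0C/\varepsilon^2$ updates.*

*Proof.* Since $\sigma\le nc$, Thm. 2 gives $\max\{n^2,2n(2n-c)\}\le\bar C_f\le2n(2n+c)$, which implies the first claim. Since $C\ge n^2\ge1$, we have $2h_0/(T+1)\le2h_0C/\sqrt{T+1}$, so Thm. 1 implies the second. For the third, apply Thm. 1 with $T=\lfloor2h_0C/\varepsilon^2\rfloor$. ∎

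With $C=4n^2+2\sigma$ and $c=O(n)$, the updates cost $O(h_0n^3k/\varepsilon^2)$ in total. This is the $O(n^3k/\varepsilon^2)$ bound of Zhao and Gordon (2018, Cor. 1). Their count suppresses $h_0$, and neither count includes the evaluation of gradients.

## 4 BOUNDARY CASES OF THE ORIGINAL STATEMENTS

The proof for SSymNMF is complete. This section explains where our statements differ from the printed ones.

**The lower bound on curvature.** The assumption $k\ge2$, implicit in Zhao and Gordon (2018), is necessary. For $k=1$ the domain is a single point and $\bar C_f=0$, while the left side of (2) is positive for $P=I_n$ with $n\ge2$.

For $k\ge2$, their proof bounds $|\mathbf v^TH\mathbf v|$ from below by $\|\mathbf v\|^2$ times a lower bound on $\|H\|_2$, where $H$ is the Hessian. A spectral norm gives no such bound in a prescribed direction. The explicit segment in Thm. 2 shows that their conclusion is nevertheless true.

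**The step parameter.** The constant in (3) must be the one the algorithm uses, as it is in their proof. Indeed, for fixed $T$ we have $\tilde g_T\to g_0$ as $C\to\infty$.

**General objectives.** Zhao and Gordon state (3) for every $f$ of finite curvature. Thm. 1 proves this whenever $C\ge1$, but it can fail for smaller $C$. Take $f(x)=x+x^2/16$ on $[0,1]$, with $x^{(0)}=1$ and $C=\bar C_f=1/8$. Then $g_0=9/8$, whereas $2h_0C=17/64<1$. So (3) is false at $T=0$.

Such failures cannot persist, because the absolute value in (5) prevents the first three gaps from all exceeding $C$. The argument resembles the treatment of full steps for convex objectives in Bomze et al. (2021, Lemma 2).

**Proposition 1.** *Under the assumptions of Thm. 1, $\tilde g_T\le\sqrt{2h_0C/(T+1)}$ for all $T\ge2$. In particular, (3) holds for all $T\ge2$.*

*Proof.* Apply (5) with $\gamma=1$ to the segment from $\mathbf x^{(0)}$ to a global minimizer. This gives $h_0\le g_0+C/2$. If $g_0,g_1,g_2$ all exceeded $C$, then $\gamma_0=\gamma_1=\gamma_2=1$, and the first inequality in (6) would give

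$$h_0\ge g_0+g_1+g_2-\tfrac32C>g_0+\tfrac12C,$$

a contradiction. Hence $\tilde g_T\le C$, and the minimum in (7) equals $\tilde g_T^2/C$. ∎

If $C=\bar C_f=0$, then $f$ is affine on $\mathcal D$, and one full step reaches a minimizer. We leave (3) undecided only for general objectives with $T=1$ and $0<C<1$. By Thm. 2, this case never occurs for SSymNMF.

## 5 CONCLUSION

The FW guarantee for SSymNMF follows from a telescoping sum and the scalar identity (8). Bounding that identity term by term gives the upper bound on the curvature constant, and evaluating it on one segment gives the lower bound. The result is $\bar C_f=4n^2+O(n\|P\|_2)$ for every number of clusters $k\ge2$.
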